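\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}

\begin{document}

\title[Almost Sure Convergence of Potentials]{Entropic Optimal Transport:\\ A Maximal Inequality and Almost Sure Convergence of Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
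Nutz and Wiesel proved that the Schr\"odinger potentials of entropic optimal transport converge in $L^1$ as $\eps\to0$ whenever the Kantorovich potentials are unique, for any number of marginals. We ask whether they converge almost surely, and find that the answer depends on the number of marginals. With two marginals it is positive for every continuous, integrable cost on Polish spaces, without passing to a subsequence. The reason is a maximal inequality: the supremum of $|f_\eps|$ over all $\eps>0$ has $L^1$ norm at most twice that of the cost. Without uniqueness, the pointwise lower and upper limits pair up to solutions of the dual Monge--Kantorovich problem. With three marginals, the potentials can diverge almost everywhere for a bounded continuous cost with unique Kantorovich potentials, and for an integrable cost their supremum can be infinite almost everywhere.
\end{abstract}

\keywords{Entropic optimal transport; Schr\"odinger potentials; maximal inequality; almost sure convergence; multimarginal transport}
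\subjclass[2020]{49Q22; 60F15; 60F10}

\maketitle

\section{Introduction and Main Results}

Consider two Polish probability spaces $(\X,\mu)$, $(\Y,\nu)$ and a continuous cost $c:\X\times\Y\to\R_+$ belonging to $L^1(\mu\otimes\nu)$. Writing $\Pi(\mu,\nu)$ for the couplings and $H$ for relative entropy, we set
\[
 I_\eps:=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps H(\pi|\mu\otimes\nu),\qquad \eps>0,
\]
and denote by $I_0$ the value without the entropy term. For $\eps>0$ the minimizer $\pi_\eps$ is unique, and
\[
 d\pi_\eps=e^{(f_\eps\oplus g_\eps-c)/\eps}\,d(\mu\otimes\nu),\qquad \int f_\eps\,d\mu=\int g_\eps\,d\nu=I_\eps/2
\]
for a unique pair $(f_\eps,g_\eps)\in L^1(\mu)\times L^1(\nu)$, the \emph{Schr\"odinger potentials}; see \cite[Section~1]{NW}. Here $(f\oplus g)(x,y)=f(x)+g(y)$. As we shall handle uncountably many $\eps$ at once, versions matter. We always use the canonical ones, which take values in $[-\infty,\infty)$ and satisfy
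\begin{equation}\label{eq:SE}
 f_\eps(x)=-\eps\log\int e^{\frac{g_\eps(y)-c(x,y)}{\eps}}\nu(dy),\qquad
 g_\eps(y)=-\eps\log\int e^{\frac{f_\eps(x)-c(x,y)}{\eps}}\mu(dx)
\end{equation}
at every point.

Call $(\varphi,\psi)\in L^1(\mu)\times L^1(\nu)$ \emph{admissible} if $\varphi\oplus\psi\le c$ holds $\mu\otimes\nu$-a.s. Then $\int\varphi\,d\mu+\int\psi\,d\nu\le I_0$, and in case of equality we speak of a \emph{dual optimizer}. \emph{Kantorovich potentials} are dual optimizers with $\int\varphi\,d\mu=\int\psi\,d\nu$. Nutz and Wiesel \cite[Theorem~1.1]{NW} proved the following.
\begin{itemize}
\item[(NW)] Every sequence $\eps_n\to0$ has a subsequence along which $(f_\eps,g_\eps)$ converges in $L^1(\mu)\times L^1(\nu)$ to Kantorovich potentials.
\end{itemize}
The same statement for any finite number of marginals is \cite[Theorem~6.1]{NW}.

This leaves open the behavior of the curve $\eps\mapsto f_\eps(x)$ at a typical point $x$. The proof of (NW) rests on an approximate modulus of continuity for $f_\eps$ on a set $A_\eps$ of measure at least $1-\delta$; see \cite[Lemma~2.3]{NW}. That set moves with $\eps$, and its complement could conceivably sweep across the space again and again, as in the textbook example of $L^1$ convergence without pointwise convergence. Can $A_\eps$ be chosen independently of $\eps$? Does $f_\eps(x)$ converge for almost every $x$? Is it even bounded?

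We show that all three questions have a positive answer for two marginals (assuming dual uniqueness for the second), whereas the sweeping does occur for three. The positive answers come from a maximal inequality in the regularization parameter.

\begin{theorem}\label{thm:max}
\textup{(a)} Let $(\varphi,\psi)$ be admissible, $E\subset(0,\infty)$ a nonempty Borel set and $\eps\mapsto a_\eps\in\R$ a Borel function. Then
\begin{equation}\label{eq:max}
 \int\sup_{\eps\in E}\,(\varphi-f_\eps-a_\eps)^+\,d\mu\le\int\sup_{\eps\in E}\,(g_\eps-a_\eps-\psi)^+\,d\nu .
\end{equation}
\textup{(b)} For every convex, nondecreasing $\Phi:\R_+\to\R_+$,
\[
 \int\Phi\Big(\sup_{\eps>0}|f_\eps|\Big)\,d\mu\le 2\int\Phi(c)\,d(\mu\otimes\nu).
\]
In particular, $\sup_{\eps>0}|f_\eps|\in L^1(\mu)$. The same holds with the marginals exchanged.
\end{theorem}

In contrast to the inequalities of Doob and Hardy--Littlewood, this one is of strong type already in $L^1$. Its constants depend neither on the spaces nor on the range of $\eps$.

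\begin{theorem}\label{thm:as}
\textup{(a)} If the Kantorovich potentials $(f_0,g_0)$ are unique, then
\[
 \lim_{\eps\to0}f_\eps=f_0\quad\mu\text{-a.s.}
\]
Moreover, $\sup_{\eps\le\eta}|f_\eps-f_0|\to0$ in $L^p(\mu)$ as $\eta\to0$, for each $p\in[1,\infty)$ with $c\in L^p(\mu\otimes\nu)$.

\textup{(b)} In general, let $\mathcal C$ be the set of $L^1$ cluster points of $(f_\eps,g_\eps)$ as $\eps\to0$. Then
\[
 \liminf_{\eps\to0}f_\eps=\essinf_{(\varphi,\psi)\in\mathcal C}\varphi,\qquad
 \limsup_{\eps\to0}f_\eps=\esssup_{(\varphi,\psi)\in\mathcal C}\varphi\qquad\mu\text{-a.s.},
\]
and $(\liminf_{\eps\to0} f_\eps,\limsup_{\eps\to0} g_\eps)$ is a dual optimizer.

\textup{(c)} Given $\delta\in(0,1)$, there are a compact set $K\subset\X$ with $\mu(K)\ge1-\delta$ and functions $\omega,\gamma:\R_+\to\R_+$ tending to zero at the origin such that
\begin{equation}\label{eq:equi}
 |f_\eps(x)-f_\eps(x')|\le\omega(d(x,x'))+\gamma(\eps),\qquad x,x'\in K,\quad\eps>0.
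\end{equation}
Furthermore, whenever $\eps_n\to0$ and $(f_{\eps_n})$ converges in $L^1(\mu)$, it converges uniformly on~$K$.

All assertions also hold with the marginals exchanged.
\end{theorem}

By (c), there is a single nullset outside of which all $L^1$-convergent sequences $(f_{\eps_n})$ with $\eps_n\to0$ converge pointwise. Uniform convergence on arbitrary compact sets fails (Example~\ref{ex:unif}).

The $L^1$ theory does not distinguish between two and more marginals. The pointwise theory does.

\begin{theorem}\label{thm:three}
There exist three probability measures $\mu,\nu,\rho$ on $\R$ and a continuous cost $c:\R^3\to[0,2]$ whose Kantorovich potentials are unique and equal to zero, such that along some sequence $\eps_t\to0$ the first Schr\"odinger potential satisfies
\[
 \liminf_{t\to\infty}f_{\eps_t}=-1,\qquad\limsup_{t\to\infty}f_{\eps_t}=0\qquad\mu\text{-a.s.}
\]
For a continuous cost $c\ge0$ in $\bigcap_{p<\infty}L^p(\mu\otimes\nu\otimes\rho)$, the value $-1$ can be replaced by $-\infty$.
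\end{theorem}

Earlier pointwise results draw on regularity that is uniform in $\eps$. If $c$ is uniformly continuous, the Arzel\`a--Ascoli theorem applies; see \cite[Proposition~3.2]{NW} and, for a quadratic setting, \cite{GT}. For the quadratic cost on $\R^d$ one has convexity. Under additional assumptions on the marginals, rates of locally uniform convergence are then obtained in \cite{BDG,LR}, and gradients are treated in \cite{CCGT}. No such structure is available for a general continuous cost.

Closer to our setting, Brizzi, De Pascale and Kausamo \cite{BDK} allow discontinuous costs whose partial integrals $\int c(\cdot,y)\,\nu(dy)$ and $\int c(x,\cdot)\,\mu(dx)$ are bounded. They prove an $L^\infty$ bound on the potentials, which corresponds to the endpoint $p=\infty$ of our estimate \eqref{eq:icx}, and identify subsequential limits. Their Proposition~3.3 provides a modulus of continuity on compact sets of large measure, but the modulus constructed there contains a factor $e^{\mathrm{const}/\eps}$. We know of no earlier maximal inequality in $\eps$, nor of a result on almost sure convergence of the whole family for general costs, positive or negative.

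The proof of Theorem~\ref{thm:max} uses that the two-marginal dual problem is compatible with the operation $(f\wedge f',g\vee g')$. This lattice structure is classical \cite{Topkis}, and L\'eger and Sylvestre \cite{LS} use it to compare potentials for different marginals at a fixed $\eps$. We compare different values of $\eps$: running from small to large $\eps$, we pay for each new minimum of $f_\eps$ with new maxima of $g_\eps$. Working with a running maximum is also the idea of Garsia's proof of the maximal ergodic theorem \cite{Garsia}.

Section~\ref{se:aux} contains three lemmas, from which Theorems~\ref{thm:max} and~\ref{thm:as} are derived in Section~\ref{se:proof}. Section~\ref{se:LDP} applies them to large deviations and confirms a conjecture of \cite{NW} in that context. Theorem~\ref{thm:three} is proved in Section~\ref{se:three}.

\section{Auxiliary Results}\label{se:aux}

Besides (NW), we use two facts from \cite{NW}. First, by \cite[Lemma~2.1]{NW}, at all points
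\begin{equation}\label{eq:upper}
 f_\eps(x)\le C_1(x):=\int c(x,y)\,\nu(dy),\qquad g_\eps(y)\le C_2(y):=\int c(x,y)\,\mu(dx).
\end{equation}
Second, by \cite[Lemma~2.6]{NW}, every admissible pair has $[-\infty,\infty)$-valued versions with $\varphi\oplus\psi\le c$ everywhere. Consequently,
\begin{equation}\label{eq:slack}
 \varphi\oplus\psi=c\quad\pi\text{-a.s.}
\end{equation}
for every dual optimizer $(\varphi,\psi)$ and every optimal transport $\pi$.

For $G\in L^1(\nu)$, define
\[
 T_\eps G(x):=\eps\log\int e^{\frac{G(y)-c(x,y)}{\eps}}\,\nu(dy)\in(-\infty,\infty],
\]
so that $f_\eps=-T_\eps g_\eps$. This is the logarithm of the $L^{1/\eps}(\nu)$-norm of $e^{G-c(x,\cdot)}$. It is therefore nondecreasing in $G$ and nonincreasing in $\eps$. Given a Borel function $\eps\mapsto a_\eps$, we abbreviate
\[
 \tilde f_\eps:=f_\eps+a_\eps,\qquad\tilde g_\eps:=g_\eps-a_\eps;
\]
this pair again solves \eqref{eq:SE}. Finally, $\av_A$ denotes the average, under the relevant marginal, over a set $A$ of positive measure.

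\begin{lemma}\label{le:meas}
The map $(\eps,x)\mapsto f_\eps(x)$ is Borel. Every $E\subset(0,\infty)$ has a countable subset $E_0$ with $\inf_{\eps\in E}\tilde f_\eps=\inf_{\eps\in E_0}\tilde f_\eps$ everywhere. The same holds for $g_\eps$.
\end{lemma}

\begin{proof}
By Fatou's lemma along a.s.\ convergent subsequences, $(\eps,G,x)\mapsto T_\eps G(x)$ is lower semicontinuous on $(0,\infty)\times L^1(\nu)\times\X$. For the same reason,
\[
 D(\eps,f,g):=\int f\,d\mu+\int g\,d\nu-\eps\int e^{(f\oplus g-c)/\eps}\,d(\mu\otimes\nu)+\eps
\]
is upper semicontinuous on $(0,\infty)\times L^1(\mu)\times L^1(\nu)$. By entropic duality \cite[Section~1]{NW}, $(f_\eps,g_\eps)$ is the only pair with $\int f\,d\mu=\int g\,d\nu$ and $D(\eps,f,g)\ge I_\eps$. The function $\eps\mapsto I_\eps$ is concave, hence continuous on $(0,\infty)$. Thus $\eps\mapsto(f_\eps,g_\eps)$ is a map between Polish spaces with closed graph, and hence Borel \cite[Theorem~14.12]{Kechris}. The first claim follows from $f_\eps=-T_\eps g_\eps$.

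For the second, choose $E_0$ such that $\{(\eps,\tilde g_\eps):\eps\in E_0\}$ is dense in $\{(\eps,\tilde g_\eps):\eps\in E\}\subset\R\times L^1(\nu)$. The lower semicontinuous function $(\eps,G)\mapsto T_\eps G(x)$ has the same supremum over both sets.
\end{proof}

Projections of Borel sets are universally measurable \cite[Theorem~21.10]{Kechris}. Hence all suprema and infima over $\eps$ appearing in this paper are measurable for the completed marginals.

The next lemma is the key step. Let $\pi_\eps(dy|x):=e^{(f_\eps(x)+g_\eps(y)-c(x,y))/\eps}\nu(dy)$.

\begin{lemma}\label{le:step}
Let $G\in L^1(\nu)$ and $\eps>0$. If $f_\eps(x)$ is finite, then
\[
 T_\eps(G\vee\tilde g_\eps)(x)\le T_\eps G(x)+\int(\tilde g_\eps-G)^+(y)\,\pi_\eps(dy|x).
\]
\end{lemma}

\begin{proof}
We may assume $T_\eps G(x)<\infty$. Put $G':=G\vee\tilde g_\eps$ and $\Delta:=G'-G=(\tilde g_\eps-G)^+$. As $e^{G'/\eps}\le e^{G/\eps}+e^{\tilde g_\eps/\eps}$, the number $T_\eps G'(x)$ is finite, and
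\[
 Q(dy):=e^{\frac{G'(y)-c(x,y)-T_\eps G'(x)}{\eps}}\,\nu(dy)
\]
is a probability measure. Jensen's inequality gives
\[
 T_\eps G'(x)-T_\eps G(x)=-\eps\log\int e^{-\Delta/\eps}\,dQ\le\int\Delta\,dQ .
\]
On $\{\Delta>0\}$ we have $G'=\tilde g_\eps$. Since also $-T_\eps G'(x)\le-T_\eps\tilde g_\eps(x)=\tilde f_\eps(x)$, it follows that $Q\le\pi_\eps(\cdot|x)$ on that set.
\end{proof}

The last lemma turns a weak lower bound for one potential into a pointwise upper bound for the other.

\begin{lemma}\label{le:weak}
Let $\varphi\in L^1(\mu)$ satisfy $\liminf_{\eps\to0}\int_A\tilde f_\eps\,d\mu\ge\int_A\varphi\,d\mu$ for all Borel sets $A$. Then $\psi:=\limsup_{\eps\to0}\tilde g_\eps$ satisfies $\varphi\oplus\psi\le c$ $\mu\otimes\nu$-a.s.
\end{lemma}

\begin{proof}
Let $\mu(A)>0$. Restricting the integral in \eqref{eq:SE} to $A$ and applying Jensen's inequality,
\begin{equation}\label{eq:jensen}
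 \tilde g_\eps(y)\le\av_A\big(c(\cdot,y)-\tilde f_\eps\big)-\eps\log\mu(A),\qquad y\in\Y.
\end{equation}
Thus $\psi(y)\le\av_A(c(\cdot,y)-\varphi)$. As $A$ was arbitrary, $\psi(y)\le c(\cdot,y)-\varphi$ holds $\mu$-a.s.\ for each $y$, and Fubini's theorem completes the proof.
\end{proof}

\section{Proof of the Main Results for Two Marginals}\label{se:proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
(a) By Lemma~\ref{le:meas} and monotone convergence, it suffices to treat a finite set $E=\{\eps_1<\dots<\eps_n\}$. Define
\[
 G_0:=\psi,\qquad G_k:=G_{k-1}\vee\tilde g_{\eps_k},\qquad W_k(x):=\int(G_k-G_{k-1})(y)\,\pi_{\eps_k}(dy|x)\ge0 .
\]
Admissibility gives $T_{\eps_1}G_0\le-\varphi$ a.s., so that $T_{\eps_1}G_1\le-\varphi+W_1$ a.s.\ by Lemma~\ref{le:step}. For $k\ge2$, the same lemma and the monotonicity in $\eps$ yield
\[
 T_{\eps_k}G_k\le T_{\eps_k}G_{k-1}+W_k\le T_{\eps_{k-1}}G_{k-1}+W_k\quad\mu\text{-a.s.}
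\]
By induction,
\[
 -\tilde f_{\eps_k}=T_{\eps_k}\tilde g_{\eps_k}\le T_{\eps_k}G_k\le-\varphi+W_1+\dots+W_k\quad\mu\text{-a.s.}
\]
Each $\pi_{\eps_k}$ has second marginal $\nu$, so the integrals of the $W_k$ telescope:
\[
 \int\max_k(\varphi-\tilde f_{\eps_k})^+d\mu\le\sum_{k=1}^n\int W_k\,d\mu=\int(G_n-G_0)\,d\nu=\int\max_k(\tilde g_{\eps_k}-\psi)^+d\nu .
\]

(b) For $s\ge0$, the constant pair $(-s,s)$ is admissible. Part (a) with $a\equiv0$ and \eqref{eq:upper} give
\[
 \int\Big(\sup_{\eps>0}f_\eps^--s\Big)^+d\mu\le\int(C_2-s)^+\,d\nu .
\]
We have $\Phi(r)=\Phi(0)+\int(r-s)^+\Lambda(ds)$ for a measure $\Lambda$ on $[0,\infty)$. Therefore
\begin{equation}\label{eq:icx}
 \int\Phi\Big(\sup_{\eps>0}f_\eps^-\Big)\,d\mu\le\int\Phi(C_2)\,d\nu .
\end{equation}
By \eqref{eq:upper}, $\Phi(\sup_\eps|f_\eps|)\le\Phi(C_1)+\Phi(\sup_\eps f_\eps^-)$. Jensen's inequality bounds both $\int\Phi(C_1)\,d\mu$ and $\int\Phi(C_2)\,d\nu$ by $\int\Phi(c)\,d(\mu\otimes\nu)$.
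\end{proof}

We prove Theorem~\ref{thm:as}\,(b) for an arbitrary bounded normalization. This freedom will be used for part~(c).

\begin{proposition}\label{pr:env}
Let $\eps\mapsto a_\eps$ be bounded and Borel, and let $(\varphi_j,\psi_j)_{j\ge1}$ be dense in the set of $L^1$ cluster points of $(\tilde f_\eps,\tilde g_\eps)$ as $\eps\to0$. Then
\[
 \liminf_{\eps\to0}\tilde f_\eps=\inf_j\varphi_j\quad\mu\text{-a.s.},\qquad\limsup_{\eps\to0}\tilde g_\eps=\sup_j\psi_j\quad\nu\text{-a.s.},
\]
and these two functions form a dual optimizer. The same holds with the marginals exchanged.
\end{proposition}

\begin{proof}
By (NW), every sequence $\eps_n\to0$ has a subsequence along which $(\tilde f_\eps,\tilde g_\eps)$ converges in $L^1$, and the limit is a dual optimizer. Set
\[
 \varphi:=\inf_j\varphi_j,\qquad\psi:=\limsup_{\eps\to0}\tilde g_\eps .
\]
Each $(\varphi_j,\psi_j)$ is an a.s.\ limit along some sequence. Hence $\liminf_\eps\tilde f_\eps\le\varphi$ and $\sup_j\psi_j\le\psi$ a.s., and all these functions are integrable by Theorem~\ref{thm:max}\,(b).

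The first component of every cluster point dominates $\varphi$. In view of the compactness just noted, $\varphi$ satisfies the hypothesis of Lemma~\ref{le:weak}, so $(\varphi,\psi)$ is admissible. Now \eqref{eq:max} with $E=(0,\eta]$ yields
\[
 \int\Big(\varphi-\liminf_{\eps\to0}\tilde f_\eps\Big)^+d\mu\le\int\sup_{\eps\le\eta}(\varphi-\tilde f_\eps)^+\,d\mu\le\int\Big(\sup_{\eps\le\eta}\tilde g_\eps-\psi\Big)\,d\nu .
\]
The right-hand side tends to zero with $\eta$, by dominated convergence. Thus $\liminf_\eps\tilde f_\eps=\varphi$ a.s.

Let $\pi$ be an optimal transport. By \eqref{eq:slack}, $\pi$-almost every $(x,y)$ satisfies $\psi_j(y)=c(x,y)-\varphi_j(x)$ for all $j$, and hence $\sup_j\psi_j(y)=c(x,y)-\varphi(x)$. Therefore
\[
 I_0=\int\varphi\,d\mu+\int\sup_j\psi_j\,d\nu\le\int\varphi\,d\mu+\int\psi\,d\nu\le I_0 .
\]
It follows that $\psi=\sup_j\psi_j$ a.s.\ and that $(\varphi,\psi)$ is a dual optimizer.
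\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Part (b) is Proposition~\ref{pr:env} with $a\equiv0$. Under the assumption of (a) we have $\mathcal C=\{(f_0,g_0)\}$, so (b) gives the a.s.\ convergence. The $L^p$ assertion then follows from Theorem~\ref{thm:max}\,(b) and dominated convergence. It remains to prove~(c).

\smallskip
\emph{Step 1.} We first find a common modulus of continuity for all dual optimizers. Let $\pi=\mu(dx)\kappa(x,dy)$ be an optimal transport and $L\subset\Y$ compact with $\nu(L)>1-\delta$. The set $\{x:\kappa(x,L)>0\}$ has measure at least $\nu(L)$, so it contains a compact set $K_0$ with $\mu(K_0)>1-\delta$. Put
\[
 \omega_0(r):=\sup\big\{|c(x,y)-c(x',y)|:\ x,x'\in K_0,\ d(x,x')\le r,\ y\in L\big\}.
\]
Then $\omega_0$ is finite, nondecreasing and tends to zero at the origin. Let $(\varphi,\psi)$ be a dual optimizer, in versions with $\varphi\oplus\psi\le c$ everywhere. By \eqref{eq:slack}, for almost every $x\in K_0$ there is $y\in L$ with $\varphi(x)+\psi(y)=c(x,y)$. Then $\varphi(x')-\varphi(x)\le c(x',y)-c(x,y)$ for all $x'$. As a result,
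\begin{equation}\label{eq:mod}
 |\varphi(x)-\varphi(x')|\le\omega_0(d(x,x'))\quad\text{for all }x,x'\in K_0\text{ outside a nullset.}
\end{equation}

\smallskip
\emph{Step 2.} For $m\ge1$, partition $K_0$, up to a nullset, into finitely many Borel sets of positive measure and diameter at most $1/m$. Let $M_mf$ be the function equal to $\av_Uf$ on each set $U$ of this partition.

Fix such a set $U$ and take $a_\eps:=-\av_Uf_\eps$, which is Borel and bounded by Lemma~\ref{le:meas} and Theorem~\ref{thm:max}\,(b). Every cluster point $(\varphi,\psi)$ of $(\tilde f_\eps,\tilde g_\eps)$ has $\av_U\varphi=0$, so that $|\varphi|\le\omega_0(1/m)$ a.s.\ on $U$ by \eqref{eq:mod}. Proposition~\ref{pr:env} transfers this bound to the lower and upper limits of $\tilde f_\eps$. As $U$ was arbitrary,
\[
 \limsup_{\eps\to0}|f_\eps-M_mf_\eps|\le\omega_0(1/m)\quad\text{a.s.\ on }K_0 .
\]
For each $m$, apply Egorov's theorem to the sequence $(\sup_{\eps\le1/j}|f_\eps-M_mf_\eps|-\omega_0(1/m))^+$, $j\ge1$, with exceptional sets of sufficiently small total measure. We obtain a compact set $K\subset K_0$ with $\mu(K)\ge1-\delta$ and numbers $\eta_m\downarrow0$ such that
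\begin{equation}\label{eq:egorov}
 |f_\eps-M_mf_\eps|\le\omega_0(1/m)+1/m\quad\text{on }K,\qquad\eps\le\eta_m .
\end{equation}
By Theorem~\ref{thm:max}\,(b), we may also arrange that $\sup_{\eps>0}|f_\eps|$ is bounded on $K$.

\smallskip
\emph{Step 3.} Let $\beta_m>0$ be the smallest measure of a set in the $m$-th partition. By \eqref{eq:egorov},
\[
 \sup_K|f_\eps-f_{\eps'}|\le2\omega_0(1/m)+2/m+\beta_m^{-1}\|f_\eps-f_{\eps'}\|_{L^1(\mu)},\qquad\eps,\eps'\le\eta_m .
\]
Hence every $L^1$-convergent sequence $(f_{\eps_n})$ with $\eps_n\to0$ is uniformly Cauchy on $K$.

By (NW) and \eqref{eq:mod}, we can decrease $\eta_m$ so that
\[
 |\av_Uf_\eps-\av_{U'}f_\eps|\le\omega_0\big(\dist(U,U')+2/m\big)+1/m
\]
for $\eps\le\eta_m$ and all $U,U'$ in the $m$-th partition. Combining this with \eqref{eq:egorov} and $\omega_0(r+2/m)\le\omega_0(2r)+\omega_0(4/m)$, we obtain \eqref{eq:equi} with $\omega(r):=\omega_0(2r)$ and $\gamma(\eps):=3\omega_0(4/m)+3/m$ for $\eps\in(\eta_{m+1},\eta_m]$. For $\eps>\eta_1$ we take $\gamma(\eps):=2\sup_K|f_\eps|$.
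\end{proof}

An exceptional set of small measure cannot be avoided in (c), even if $\X$ is compact and $c$ is bounded.

\begin{example}\label{ex:unif}
Let $\X=\{0\}\cup\{1/n:n\ge1\}$ with $\mu\{0\}=3/4$ and $\mu\{1/n\}=2^{-n-2}$. Let $\Y=\{0,1,2,\dots\}$ with $\nu\{n\}=2^{-n-1}$. Define a continuous cost by $c(x,0)=0$ and $c(x,n)=\1_{x\ne1/n}$ for $n\ge1$. Consider the coupling that sends $1/n$ to $n$ and supplies the rest of $\nu$ from $x=0$. It is optimal, because the admissible pair $(-\1_{x\ne0},\1_{y\ne0})$ sums to $c$ on its support. That support contains all points $(0,n)$ and $(1/n,n)$. By \eqref{eq:slack}, the Kantorovich potentials are therefore unique, and $f_0(1/n)=f_0(0)-1$. Each $f_\eps$ is continuous by \eqref{eq:SE} and dominated convergence, so $f_\eps\to f_0$ is not uniform on $\X$.
\end{example}

\section{Application to Large Deviations}\label{se:LDP}

Large deviations of $(\pi_\eps)$ were studied in \cite{BGN}. When $\X,\Y$ are compact, a large deviations principle is equivalent to the convergence of the potentials \cite[Propositions~4.1 and~4.5]{NW}. It is conjectured in \cite[Section~4]{NW} that such a principle forces convergence beyond the compact case. We confirm this, and also recover an equivalence by testing on the sets of Theorem~\ref{thm:as}\,(c). Some restriction on the test sets is needed, as the upper bound can fail for noncompact closed sets \cite{Gwozdz}.

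Fix $\eps_n\to0$ and write $f_n,g_n,\pi_n$ for the associated objects. Taking finite unions in Theorem~\ref{thm:as}\,(c), we obtain increasing compact rectangles $R_j\subset\X\times\Y$ whose union has full measure, such that $f_n\oplus g_n$ converges uniformly on each $R_j$ along every $L^1$-convergent subsequence. Let $S:=\spt\mu\times\spt\nu$.

\begin{proposition}\label{pr:LDP}
Consider the following statements.
\begin{itemize}
\item[(i)] $(f_n,g_n)$ converges in $L^1$ and a.s.\ to some $(f,g)$.
\item[(ii)] $\lim_n\eps_n\log\pi_n(B)$ exists in $[-\infty,0]$ for every Borel set $B$ contained in some $R_j$.
\item[(iii)] There is a lower semicontinuous $I:S\to[0,\infty]$ such that
\[
 \limsup_n\eps_n\log\pi_n(C)\le-\inf_CI,\qquad\liminf_n\eps_n\log\pi_n(O)\ge-\inf_OI
\]
for all compact $C\subset S$ and all relatively open $O\subset S$.
\end{itemize}
Then \textup{(iii)}$\Rightarrow$\textup{(i)}$\Leftrightarrow$\textup{(ii)}. The limit in \textup{(ii)} is $-\essinf_B(c-f\oplus g)$, and in \textup{(iii)} we have $I=c-f\oplus g$ $\mu\otimes\nu$-a.s.
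\end{proposition}

Semicontinuity is no restriction in (iii), since both bounds persist when $I$ is replaced by its lower semicontinuous envelope.

\begin{proof}
Let $(f,g)$ be the $L^1$ limit along some subsequence and $J:=c-f\oplus g$. Uniform convergence and Laplace's method show that along this subsequence,
\begin{equation}\label{eq:laplace}
 \eps_n\log\pi_n(B)\to-\essinf_BJ\qquad\text{for all Borel }B\subset R_j .
\end{equation}
Thus (i) implies (ii). The right-hand sides of \eqref{eq:laplace} determine $J$ a.s., and $J$ determines $(f,g)$ through the normalization. Under (ii) there is hence only one cluster point, and (i) follows from (NW) and Theorem~\ref{thm:as}\,(c).

Assume (iii). For the same reason, it suffices to show $I=J$ a.s., and we argue along the above subsequence. If $I>q>q'>J$ on a set of positive measure, that set contains a compact subset of some $R_j\cap S$ with positive measure. Then \eqref{eq:laplace} contradicts the upper bound in (iii). Thus $I\le J$ a.s.

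For the converse, let $A\subset\X$ and $B\subset\Y$ be compact sets of positive measure. The function
\[
 \Theta(x,y):=\av_B\big(c(x,\cdot)-g\big)+\av_A\big(c(\cdot,y)-f\big)-c(x,y)
\]
is continuous. By \eqref{eq:jensen} and its analogue for $f_n$, we have $f_n\oplus g_n-c\le\Theta+o(1)$ uniformly on $\X\times\Y$. The lower bound in (iii) then gives $-I(x,y)\le\sup_O\Theta$ for every open neighborhood $O$ of $(x,y)$ in $S$, whence $-I\le\Theta$ on $S$. Taking the infimum over $A$ and $B$ yields $-I\le\hat f\oplus\hat g-c$, where
\[
 \hat f(x):=\essinf_y\,[c(x,y)-g(y)],\qquad\hat g(y):=\essinf_x\,[c(x,y)-f(x)]
\]
are upper semicontinuous as infima of continuous functions. We have $f\le\hat f\le C_1$ a.s., and $(\hat f,g)$ is admissible. Optimality of $(f,g)$ forces $\hat f=f$ a.s., and likewise $\hat g=g$ a.s. Hence $I\ge J$ a.s.
\end{proof}

\section{Failure in Multimarginal Optimal Transport}\label{se:three}

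For three marginals, $I_\eps$ and $\pi_\eps$ are defined with the reference measure $\mu\otimes\nu\otimes\rho$. The density of $\pi_\eps$ is $e^{(f_\eps\oplus g_\eps\oplus h_\eps-c)/\eps}$, where each of the three potentials has integral $I_\eps/3$. Kantorovich potentials are integrable functions with $f\oplus g\oplus h\le c$ everywhere, each having integral $I_0/3$. See \cite[Section~6]{NW}.

The construction has two parts. We first build a decreasing sequence of costs $c_t$. In the $t$-th unregularized problem, the flow along a cheap cyclic matching is limited by a small set $A_t\subset\X$. This bottleneck has a shadow price of size at least one, and it sweeps $\X$ infinitely often as $t$ grows. We then encode all the $c_t$ in a single cost, in such a way that the entropic problem at $\eps=\eps_t$ sees $c_t$.

\subsection*{A decreasing sequence of costs}
Take $\ell_n\equiv1$ for the first assertion of Theorem~\ref{thm:three} and $\ell_n=n$ for the second. For $n\ge1$, let
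\[
 m_n:=2^{n+3},\qquad s_n:=\frac4{m_n^2},\qquad w_n(i):=\frac{2i}{m_n^3-m_n},
\]
and note that
\begin{equation}\label{eq:weights}
 0<w_n(1)<\dots<w_n(m_n)<s_n .
\end{equation}
Giving weight $w_n(i)$ to $(k,i)$ defines a probability on $D_n:=\{1,\dots,m_n-1\}\times\{1,\dots,m_n\}$. Let $\X:=\prod_nD_n$ carry the product $\mu$ of these probabilities, and set
\[
 A_{n,k,i}:=\{x\in\X:x_n=(k,i)\}.
\]
Let $V$ be the countable discrete space consisting of a point $o$ and disjoint blocks $V_n=\{v_{n,j}:j\in\mathbb Z/m_n\mathbb Z\}$. We equip it with $\sigma\{o\}:=1/2$ and $\sigma\{v_{n,j}\}:=s_n$. As $\sigma(V_n)=2^{-n-1}$, this is a probability measure with finite Shannon entropy.

Enumerate the triples $(n,k,i)$ with $(k,i)\in D_n$ in lexicographic order and identify them with the times $t=1,2,\dots$; this also defines $A_t$. Fix $t=(n,k,i)$. For $0\le l<m_n$ and $1\le j\le m_n$, the \emph{cell} $[l,j]$ is the point $(v_{n,j},v_{n,j+l})\in V_n\times V_n$. At time $t$, this cell is \emph{open for $x$} if
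\[
 (l,j)<(k,i)\text{ lexicographically,}\qquad\text{or}\qquad l=k\text{ and }x\in A_{n,k,j}.
\]
With $b_t:=\sum_{n'\ge n}\ell_{n'}\1_{V_{n'}}$ and $b:=b_1$, define on $\X\times V\times V$ the cost
\[
 c_t(x,y,z):=\begin{cases}\ell_n(1-l/m_n)&\text{if $(y,z)$ is a cell $[l,j]$ that is open for $x$,}\\ b_t(y)+b_t(z)&\text{otherwise.}\end{cases}
\]
A cell that is open for $x$ remains so while $n$ is unchanged, and when $n$ increases the cost on $\X\times V_n\times V_n$ drops to zero. Hence
\begin{equation}\label{eq:mono}
 0\le c_{t+1}(x,y,z)\le c_t(x,y,z)\le b(y)+b(z).
\end{equation}
Moreover, each $c_t$ is locally constant with $c_t(\cdot,o,o)\equiv0$, and for fixed $y,z$ we have $c_t(\cdot,y,z)\equiv0$ for all large $t$. Let $P:=\mu\otimes\sigma\otimes\sigma$.

\begin{lemma}\label{le:LP}
For each $t=(n,k,i)$ there are a $c_t$-optimal coupling $\theta_t\in\Pi(\mu,\sigma,\sigma)$ with $H(\theta_t|P)<\infty$ and a constant $\Gamma_t$ such that for all integrable $f,g,h$,
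\[
 \inf_{\alpha\in\R}\|f+\ell_n\1_{A_t}-\alpha\|_{L^1(\mu)}\le\Gamma_t\,\|f\oplus g\oplus h-c_t\|_{L^1(\theta_t)} .
\]
\end{lemma}

\begin{proof}
We drop the index $n$ and write $A^j:=A_{n,k,j}$ and $w:=w_n(i)=\mu(A^i)$.

\smallskip
\emph{Step 1.} Let $\mu'$ be the normalization of $\mu-w\sum_{j\ge i}\mu(\cdot|A^j)$ to a probability. By \eqref{eq:weights}, $d\mu'/d\mu$ vanishes on $A^i$ and takes finitely many positive values elsewhere. Define
\begin{align*}
 \tau&:=w\sum_{j<i}\delta_{[k,j]}+(s-w)\sum_{j=1}^m\delta_{[k-1,j]}+\sum_{v\notin V_n}\sigma\{v\}\delta_{(v,v)},\\
 \theta_t&:=w\sum_{j\ge i}\mu(\cdot|A^j)\otimes\delta_{[k,j]}+\mu'\otimes\tau .
\end{align*}
As $\tau$ has mass $1-(m-i+1)w$, the first marginal of $\theta_t$ is $\mu$. Each cell $[k,j]$ has mass $w$ and each cell $[k-1,j]$ has mass $s-w$, so the other two marginals are $\sigma$. The density $d\theta_t/dP$ is at most a constant times $1/\sigma\{y\}$, and therefore $H(\theta_t|P)<\infty$.

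\smallskip
\emph{Step 2.} Let $\langle r\rangle\in\{0,\dots,m-1\}$ be the residue of $r$ modulo $m$. Put $f^\circ:=-\ell\1_{A^i}$, let $g^\circ=h^\circ:=b_t$ outside $V_n$, and set
\[
 g^\circ(v_j):=\frac\ell m\big(1+\langle j-i-1\rangle\big),\qquad h^\circ(v_{j+k}):=\frac\ell m\big(m-k-\langle j-i\rangle\big).
\]
We claim that $f^\circ\oplus g^\circ\oplus h^\circ\le c_t$, with equality $\theta_t$-a.s. Since $f^\circ\le0$ and $g^\circ,h^\circ\le b_t$, the inequality needs checking only on open cells. These are of the form $[k-q,j]$ with $0\le q\le k$, and there
\[
 g^\circ\oplus h^\circ=\ell\Big(1-\frac{k-q}m\Big)+\frac\ell m\,\zeta,\qquad\zeta:=1+\langle j-i-1\rangle-\langle j-i-q\rangle-q .
\]
If $q\ge1$, then $\zeta\le0$, because a residue grows by at most one when its argument grows by one. If $q=1$, then $\zeta=0$. If $q=0$, then $\zeta=m\1_{j=i}$. The cell $[k,i]$ is open only for $x\in A^i$, where $f^\circ=-\ell$ cancels this excess. This proves the inequality.

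The same computation gives equality $\theta_t$-a.s. Indeed, $\theta_t$ uses only open cells with $q\in\{0,1\}$ and diagonal points outside $V_n$, and it pairs $A^i$ exactly with the cell $[k,i]$. In particular, $\theta_t$ is optimal.

\smallskip
\emph{Step 3.} After subtracting $(f^\circ,g^\circ,h^\circ)$ from $(f,g,h)$, it remains to show that $\|f-\alpha\|_{L^1(\mu)}=O(\beta)$ for some $\alpha$, where $\beta:=\|f\oplus g\oplus h\|_{L^1(\theta_t)}$ and the implied constants depend only on $t$.

Take $\alpha:=-g(o)-h(o)$. As $\tau\{(o,o)\}=1/2$, we have $\|f-\alpha\|_{L^1(\mu')}\le2\beta$ and hence
\begin{equation}\label{eq:off}
 \int_{\X\setminus A^i}|f-\alpha|\,d\mu=O(\beta).
\end{equation}
Let $r(l,j):=\alpha+g(v_j)+h(v_{j+l})$, so that $f\oplus g\oplus h=f-\alpha+r(l,j)$ on the cell $[l,j]$. The cells $[k-1,j]$, and the cells $[k,j]$ with $j\ne i$, have positive mass. Given any of them, the law of $x$ under $\theta_t$ is bounded by a multiple of $\mu|_{\X\setminus A^i}$. Thus \eqref{eq:off} implies $r=O(\beta)$ for all these cells. Since
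\[
 \sum_{j=1}^mr(k,j)=\sum_{j=1}^mr(k-1,j),
\]
also $r(k,i)=O(\beta)$. Finally, the restriction of $\theta_t$ to the cell $[k,i]$ is $\mu|_{A^i}\otimes\delta_{[k,i]}$, so that
\[
 \int_{A^i}|f-\alpha|\,d\mu\le\beta+w|r(k,i)|=O(\beta).\qedhere
\]
\end{proof}

\subsection*{A single cost}
Let $\lambda$ be the fair coin-tossing measure on $\mathcal U:=\{0,1\}^{\N}$. The second and third marginals are $\nu=\rho:=\sigma\otimes\lambda$ on $V\times\mathcal U$. Given integers $0=N_1<N_2<\cdots$, let $\Delta_t$ be the set of pairs $(u,u')\in\mathcal U^2$ that agree in the first $N_t$ coordinates. Thus $(\lambda\otimes\lambda)(\Delta_t)=2^{-N_t}$. Define
\[
 c\big(x,(y,u),(z,u')\big):=\begin{cases}c_t(x,y,z)&\text{if }(u,u')\in\Delta_t\setminus\Delta_{t+1},\\0&\text{if }u=u'.\end{cases}
\]
The sets $\Delta_t$ are open and closed, and $c_t(\cdot,y,z)$ vanishes for large $t$. So $c$ is locally constant, and in particular continuous. Regarding $\Delta_t$ and $c_t$ as objects on the full product space, \eqref{eq:mono} gives
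\begin{equation}\label{eq:sandwich}
 0\le c\le b(y)+b(z),\qquad c\le c_t\ \text{ on }\Delta_t,\qquad c\ge c_t\ \text{ outside }\Delta_{t+1}.
\end{equation}
Thus $c\le2$ if $\ell_n\equiv1$, and $c$ has finite moments of all orders if $\ell_n=n$. We write $\lambda_t$ for $\lambda\otimes\lambda$ conditioned on $\Delta_t$; both of its marginals are $\lambda$.

\begin{lemma}\label{le:track}
The integers $N_t$ and numbers $\eps_t\in(0,2^{-t}]$ can be chosen such that for all $t=(n,k,i)$,
\[
 \inf_{\alpha\in\R}\|f_{\eps_t}+\ell_n\1_{A_t}-\alpha\|_{L^1(\mu)}\le2^{-t}.
\]
\end{lemma}

\begin{proof}
We use twice the entropy inequality $\int F\,dQ\le H(Q|Q')+\log\int e^F\,dQ'$, valid for $F\ge0$ and probabilities $Q,Q'$. For the moment, let the sequence $(N_t)$, the time $t$ and $\eps>0$ be arbitrary. Put
\[
 \bar g(y):=\int g_\eps(y,u)\,\lambda(du),\qquad\bar h(z):=\int h_\eps(z,u)\,\lambda(du),\qquad\xi:=f_\eps\oplus\bar g\oplus\bar h-c_t .
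\]
Jensen's inequality under $\lambda_t$ and \eqref{eq:sandwich} yield
\[
 \int e^{\xi/\eps}\,dP\le\int e^{(f_\eps\oplus g_\eps\oplus h_\eps-c)/\eps}\,d(P\otimes\lambda_t)=2^{N_t}\pi_\eps(\Delta_t)\le2^{N_t}.
\]
The entropy inequality with $F=\xi^+/\eps$ then gives
\begin{equation}\label{eq:plus}
 \int\xi^+\,d\theta_t\le\eps\big[H(\theta_t|P)+\log(1+2^{N_t})\big].
\end{equation}

Next, $\eps H(\pi_\eps|\mu\otimes\nu\otimes\rho)\le I_\eps\le2\int b\,d\sigma$. The entropy inequality with $F=(N_{t+1}\log2)\1_{\Delta_{t+1}}$ shows that
\begin{equation}\label{eq:small}
 \pi_\eps(\Delta_{t+1})\le\frac{2\eps^{-1}\int b\,d\sigma+\log2}{N_{t+1}\log2}.
\end{equation}
The law of $(x,y,z)$ under $\pi_\eps$ belongs to $\Pi(\mu,\sigma,\sigma)$, and $\theta_t$ is optimal for $c_t$. Hence, by \eqref{eq:mono} and \eqref{eq:sandwich}, for any $R>0$,
\[
 \int\xi\,d\theta_t=I_\eps-\int c_t\,d\theta_t\ge\int(c-c_t)\,d\pi_\eps\ge-2R\,\pi_\eps(\Delta_{t+1})-2\int(b-R)^+d\sigma .
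\]
Since $|\xi|=2\xi^+-\xi$, combining this with \eqref{eq:plus} and \eqref{eq:small} gives
\begin{align*}
 \|\xi\|_{L^1(\theta_t)}&\le2\eps\big[H(\theta_t|P)+\log(1+2^{N_t})\big]+2\int(b-R)^+d\sigma\\
 &\quad+2R\,\frac{2\eps^{-1}\int b\,d\sigma+\log2}{N_{t+1}\log2}.
\end{align*}
This bound does not involve $N_{t+2},N_{t+3},\dots$, so we can proceed inductively. Given $N_t$, choose first $\eps=\eps_t\le2^{-t}$, then $R$, and then $N_{t+1}>N_t$, such that each of the three terms is at most $2^{-t}/(3\Gamma_t)$. The claim now follows from Lemma~\ref{le:LP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Choose $(N_t)$ and $(\eps_t)$ as in Lemma~\ref{le:track}.

\smallskip
\emph{Step 1.} We identify the Kantorovich potentials. Let $x,y,z,u,u''$ be independent with laws $\mu,\sigma,\sigma,\lambda,\lambda$. Set $u':=u''$ if $y=z=o$ and $u':=u$ otherwise. The law of $(x,(y,u),(z,u'))$ is a coupling with zero cost. Hence $I_0=0$, the zero functions are Kantorovich potentials, and any Kantorovich potentials satisfy
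\[
 f(x)+g(y,u)+h(z,u')=0\quad\text{a.s.}
\]
Given $y=z=o$, the variables $x,u,u'$ are independent. Therefore $f$, $g(o,\cdot)$ and $h(o,\cdot)$ are a.s.\ constant. Conditioning on $z=o$ now shows that $g$ is a.s.\ constant, and conditioning on $y=o$ shows the same for $h$. By the normalization, all three constants are zero.

\smallskip
\emph{Step 2.} The coupling $P\otimes\lambda_t$ shows that $I_\eps\le\int c_t\,dP+\eps N_t\log2$ for every $t$. As $\int c_t\,dP\to0$ by dominated convergence, we have $I_\eps\to0$ as $\eps\to0$. For $t=(n,k,i)$, let $F_t:=f_{\eps_t}+\ell_n\1_{A_t}$. Then
\[
 \int F_t\,d\mu=I_{\eps_t}/3+\ell_nw_n(i)\to0,\qquad\Big\|F_t-\int F_t\,d\mu\Big\|_{L^1(\mu)}\le2^{1-t},
\]
the latter by Lemma~\ref{le:track}. These norms are summable, so $F_t\to0$ $\mu$-a.s. For each $n$, the sets $A_{n,k,i}$, $(k,i)\in D_n$, partition $\X$. Every $x$ thus lies in infinitely many of the sets $A_t$ and outside infinitely many. It follows that $\mu$-a.s.,
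\[
 \limsup_{t\to\infty}f_{\eps_t}=0,\qquad\liminf_{t\to\infty}f_{\eps_t}=-\lim_{n\to\infty}\ell_n .
\]

\smallskip
\emph{Step 3.} The space $\X$ is a Cantor space and $V\times\mathcal U$ is a countable disjoint union of Cantor spaces, so both are homeomorphic to closed subsets of $\R$. By Tietze's theorem, $c$ extends to a continuous function $\R^3\to\R_+$, with values in $[0,2]$ if $\ell_n\equiv1$. The extension affects neither the Schr\"odinger potentials on the supports nor the argument in Step~1.
\end{proof}

Adding Dirac marginals changes $f_\eps$ only by a constant of order $I_\eps$. Theorem~\ref{thm:three} therefore holds for every number $N\ge3$ of marginals.

\end{document}
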